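# The Price of Smoothness in Weighted Locality Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted locality sensitive hashing, due to Kapralov, Nouri, Razenshteyn, Velingker and Zandieh (2020), extends random binning features to smooth kernels by softening the edges of the buckets. For $n$ points in $\mathbb R^d$ and regularization $\lambda$, it gives a spectral approximation with $e^{O(d)}N\log n$ hash tables, where $N=n/\lambda$. We determine how much of the factor $e^{O(d)}$ is needed when the weights are nonnegative. Let $\alpha=d/\log N$ exceed a constant, with $d\le N^{1/4}$. For every nonconstant product kernel with four continuous derivatives, any choice of partitions and nonnegative weights needs $N^{\alpha^{1/4}/\operatorname{polylog}\alpha}$ tables. For spline buckets with Gamma widths, including the smooth kernel in their experiments, we construct a scheme with $N^{O(\alpha^{1/4})}\log n$ tables, whereas the original estimator needs $N^{\Omega(\alpha)}$. For these kernels, $N^{O(1)}$ tables (up to a factor $\log n$) are achievable exactly when $d=O(\log N)$.

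## 1 Introduction

Kernel ridge regression requires solving a linear system in $K+\lambda I$, where $K$ is the $n\times n$ kernel matrix of the data. For large datasets, one replaces $K$ by a matrix $\widetilde K$ that is cheaper to store and to multiply by. The random binning features of Rahimi and Recht (2007) build $\widetilde K$ by counting collisions in $m$ locality sensitive hash (LSH) tables, so that storage and multiplication both cost $O(nm)$. The following guarantee makes $\widetilde K+\lambda I$ a good preconditioner.

**Definition 1 (Oblivious subspace embedding (OSE)).** A random map $\Phi:\mathbb R^d\to\ell_2$ is an $(\epsilon,\delta,\lambda)$-OSE for the kernel $k$ if, for any $n$ points $x^1,\dots,x^n$, not necessarily distinct, the matrices $K_{ij}=k(x^i-x^j)$ and $\widetilde K_{ij}=\langle\Phi(x^i),\Phi(x^j)\rangle$ satisfy
$$(1-\epsilon)(K+\lambda I)\preceq\widetilde K+\lambda I\preceq(1+\epsilon)(K+\lambda I)\tag{1}$$
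with probability at least $1-\delta$. Throughout, $N=n/\lambda$.

**Weighted LSH.** Collision probabilities obey a triangle inequality (Charikar, 2002), which excludes smooth kernels. Kapralov et al. (2020) avoid this obstruction by weighting each point according to its position in its bucket, using a bucket-shaping function $f$. Their WLSH estimator is an OSE with
$$m=O\big(\|f\|_\infty^{2d}\,\epsilon^{-2}N\log n\big)\tag{2}$$
tables. They prove (2) tight for the Laplace kernel, where $\|f\|_\infty=1$. Every smooth bucket shape has $\|f\|_\infty>1$, however, so (2) is exponential in $d$ for the kernels that weighting was designed to handle. It is natural to ask whether other partitions, other weights, or a small bias can remove this cost.

**Our results.** The first theorem removes most of it.

**Theorem 2 (Main Theorem, informal version of Theorem 10).** *Let $f$ be a convolution of rectangle functions, and let the bucket widths have a Gamma distribution. For fixed $\epsilon$ and $d\ge\log N$, the WLSH kernel has an OSE consisting of $\exp(O(d^{1/4}\log^{3/4}N))\log n$ independent hash tables with nonnegative weights.*

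The second theorem, our main contribution, shows that the remaining cost is unavoidable.

**Theorem 3 (Main Theorem, informal version of Theorem 11).** *For every nonconstant $C^4$ product kernel, $\lambda\ge1$ and $C\log N\le d\le N^{1/4}$, a nonnegative OSE with $\epsilon=1/2$ needs*
$$\exp\left(\frac{d^{1/4}\log^{3/4}N}{\operatorname{polylog}(d/\log N)}\right)$$
*nonzero features per point.*

The lower bound permits arbitrary buckets, dependent tables and biased estimators. It covers the Gaussian kernel as well as the smooth WLSH kernels. With $\alpha=d/\log N$, and omitting factors of $\log n$, the number of tables is as follows.

| Kernel | WLSH estimator | Best nonnegative scheme |
|---|---|---|
| Laplace | $\Theta(N)$ | $O(N)$ |
| $C^4$, spline buckets and Gamma widths | $N^{\Theta(\alpha)}$ | $N^{\alpha^{1/4\pm o(1)}}$ |

Thus the range $d=O(\log N)$ in which (2) is polynomial cannot be enlarged, although the cost beyond that range grows much more slowly than (2) suggests.

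Two limits on scope should be kept in mind. Nonnegativity is essential, since signed random Fourier features give an OSE with $O(\epsilon^{-2}N\log n)$ features (Avron et al., 2017). Also, Theorem 2 reduces the size of the feature matrix and the cost of multiplying by it, but hashing a point can still take time exponential in $d$.

### 1.1 Related work

The closest work is Kapralov et al. (2020), whose estimator is the input to our construction. Their lower bound, and that of Avron et al. (2017) for Fourier features, each concern one estimator and are of order $N$ up to logarithms. Gorodissky and Wagner (2026, Appendix C) use Charikar's inequality to exclude exact unweighted LSH for $\exp(-\|x\|_p^p)$ when $p>1$. That argument does not apply to weighted tables.

Nonnegative features are also used to approximate attention (Choromanski et al., 2021; Likhosherstov et al., 2022). Otsuka et al. (2026) prove variance lower bounds for unbiased features of the exponential kernel. Their bounds hold for signed features too, so they do not measure the cost of nonnegativity.

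Several ingredients below are classical. Our merged tables resemble the ball carving of Andoni and Indyk (2006), and our window on logarithmic weights is related to the embezzling states of van Dam and Hayden (2003). The lower bound uses Maurey's sampling argument, the ground-state (Picone) identity, convexity of Fisher information, and a crude form of the infinite–finite range inequality for weighted polynomials (Mhaskar and Saff, 1985). We prove the versions that we need.

## 2 Preliminaries

Logarithms are natural. We write $\|\cdot\|$ for the $2$-norm, $v_\pm=\max(\pm v,0)$, and $\widehat g(\zeta)=\int g(y)e^{-i\zeta y}dy$. Constants $c,C>0$ may depend on the one-dimensional kernel, or on $f$ and $p$, but never on $d,n,\lambda,\epsilon$.

A *product kernel* is $k(x)=\prod_{l=1}^d\kappa(x_l)$, where $\kappa(y)=\mathbb E_{\xi\sim\mu}\cos(\xi y)$ for a symmetric probability measure $\mu$. We call it *smooth* if $0<\mathbb E\xi^4<\infty$, or equivalently if $\kappa$ is nonconstant and $C^4$.

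A *weighted hash table* is a random pair $(h,a)$ assigning each point a bucket $h(x)$ and a weight $a(x)$. Its kernel estimate is $a(x)a(y)\mathbf 1[h(x)=h(y)]$. An average of $m$ tables with nonnegative weights is the Gram matrix of a nonnegative feature map with at most $m$ nonzeros per point.

**Definition 4 (WLSH table; Kapralov et al., 2020).** Let $f$ be even and supported on $[-1/2,1/2]$, with $\|f\|=1$. Independently for each coordinate, draw a width $w_l$ from a density $p$ and a shift $z_l$ uniformly from $[0,w_l]$. Set
$$h(x)_l=\operatorname{round}\Big(\frac{x_l-z_l}{w_l}\Big),\qquad a(x)=\prod_l f\Big(h(x)_l-\frac{x_l-z_l}{w_l}\Big).$$
The expected estimate is the product kernel $k_{f,p}$ with $\kappa(y)=\mathbb E_w(f*f)(y/w)$.

The exponential in (2) is a property of this estimator, and a better analysis cannot remove it.

**Claim 5.** *If $n,N\ge2$ and the average of $m$ WLSH tables is a $(1/2,1/n,\lambda)$-OSE, then $m\ge\|f\|_1^{-2d}/16$. Here $\|f\|_1<1$ unless $|f|=1$ almost everywhere on $[-1/2,1/2]$.*

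*Proof.* Apply (1) to $n$ copies of $x$ and the all-ones vector. For any $(1/2,1/n,\lambda)$-OSE this gives
$$\Pr\big[\tfrac14\le\|\Phi(x)\|^2\le\tfrac74\big]\ge1-1/n.\tag{3}$$
Hence $1/4\le\mathbb E\|\Phi(x)\|\le\mathbb E\|\Phi(x)\|_1=\sqrt m\,\|f\|_1^d$. The last assertion is the equality case of Cauchy–Schwarz. ∎

## 3 Merged WLSH estimator

In a WLSH table, nearly all points have negligible weight. We keep only the weights in a window and merge many of the resulting, almost empty, tables into one. Throughout this section $f\ge0$ is bounded. Note that the law of $a(x)$ does not depend on $x$, and that $\mathbb Ea(x)^2=1$.

### 3.1 Construction and expectation

**Definition 6 (Merged table).** Given $0<\sigma\le1$ and $L\ge1$, let
$$H=\sqrt L/\sigma,\qquad\psi(s)=(2\sigma^2/\pi)^{1/4}e^{-\sigma^2s^2}\,\mathbf 1[|s|\le H].$$
Call a WLSH table *$t$-active at $x$* if $|\log a(x)-t|\le H$, and let $P(t)$ be the probability of this event. By Fubini, $Z:=\int e^{2t}P(t)\,dt=\sinh 2H$.

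Draw $t$ with density $e^{2t}P(t)/Z$, and then draw $M=\lceil e^{-L}/P(t)\rceil$ independent WLSH tables $(h_j,a_j)$. If exactly one table $j$ is $t$-active at $x$, put $x$ in bucket $(j,h_j(x))$ with weight
$$a'(x)=a_j(x)\,\psi(\log a_j(x)-t)\sqrt{\frac{Z}{Me^{2t}P(t)}}.$$
Otherwise give $x$ weight zero.

The window has the effect of raising $f$ to a random complex power. To describe it, define
$$\mu_z(\xi)=\frac1{2\pi}\,\mathbb E_w\Big[w\,\widehat{f^{1+z}}(w\xi)\,\widehat{f^{1-z}}(w\xi)\Big],\qquad|\operatorname{Re}z|<1,$$
where powers of $f$ vanish wherever $f$ does. For real $\tau$, evenness of $f$ and Plancherel's theorem show that $\mu_{i\tau}$ is a probability density. Let $k_\tau$ be the corresponding product kernel, so that $k_0=k_{f,p}$.

**Claim 7.** *A merged table satisfies $a'(x)^2\le e^{4H+L}$. Its expected estimate $k'$ satisfies, for all $x,y$,*
$$\big|k'(x,y)-\mathbb E_{\tau\sim\mathcal N(0,\sigma^2)}k_\tau(x-y)\big|\le5e^{-L}.$$

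### 3.2 Regular bucket shapes

**Definition 8.** The pair $(f,p)$ is *regular* if $|\mu_z(\xi)|\le C\mu_0(\xi)<\infty$ for all real $\xi$ and all complex $|z|\le1/2$.

**Lemma 9.** *Let $f$ be proportional to a convolution of $q+1\ge2$ centered rectangle functions, and let $p(w)\propto w^se^{-w}$ with $s\ge0$. Then $(f,p)$ is regular. If $q\ge2$ and $s>3$, then $k_{f,p}$ is smooth.*

The smooth kernel in the experiments of Kapralov et al. has $q=2$ and $s=6$. Claim 7 and Lemma 9 are proved in Appendix B.

## 4 Spectral approximation

### 4.1 Oblivious subspace embedding via merged tables

**Theorem 10.** *Let $(f,p)$ be regular, $n\ge2$, $N\ge1$, $0<\epsilon\le1/2$, and $L=\log(130N/\epsilon)$. There is a distribution over tables with nonnegative weights such that the average of*
$$m=\Big\lceil\exp\Big(C\big(L+\epsilon^{-1/2}d^{1/4}L^{3/4}\big)\Big)\log n\Big\rceil$$
*independent tables is an $(\epsilon,1/n,\lambda)$-OSE for $k_{f,p}$.*

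*Proof.* If $d<L$, use (2). Otherwise use merged tables with $\sigma^2=c\epsilon/\sqrt{dL}$, where $c$ is a small constant chosen last. Put $\tau_*=\sigma\sqrt{2L}$. Then $\tau_*^2\le c\sqrt{L/d}$, and $\Pr[|\tau|>\tau_*]\le2e^{-L}$ for $\tau\sim\mathcal N(0,\sigma^2)$.

The ratio $\mu_z(\xi)/\mu_0(\xi)$ is even and analytic in $z$, and bounded uniformly in $\xi$ on $|z|\le1/2$. By Cauchy's estimates, for $|\tau|\le\tau_*$,
$$\mu_{i\tau}(\xi)/\mu_0(\xi)=1+\tau^2g(\xi)+O(\tau^4),\qquad|g|\le C.$$
Since every $\mu_{i\tau}$ has mass one, $\int g\,\mu_0=0$. It follows that $\sum_lg(\xi_l)$ has mean $O(d\tau_*^2)=O(\sqrt{dL})$ under $\mu_{i\tau}^{\otimes d}$. By Hoeffding's inequality, there is $C_1$ such that
$$\Omega=\Big\{\xi\in\mathbb R^d:\Big|\sum_lg(\xi_l)\Big|\le C_1\sqrt{dL}\Big\}$$
has measure at least $1-2e^{-L}$ under $\mu_{i\tau}^{\otimes d}$ for every $|\tau|\le\tau_*$. For such $\tau$, and $\xi\in\Omega$,
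$$\Big|\log\frac{\mu_{i\tau}^{\otimes d}(\xi)}{\mu_0^{\otimes d}(\xi)}\Big|\le C_1\tau^2\sqrt{dL}+Cd\tau^4\le C_2\tau^2\sqrt{dL}.\tag{4}$$
Moreover, $\mathbb E\exp(\pm C_2\tau^2\sqrt{dL})=(1\mp2C_2c\epsilon)^{-1/2}$, which is within $\epsilon/10$ of $1$ for small $c$.

For $\beta\in\mathbb R^n$, the quadratic form of $k_\tau$ is the integral of $|\sum_j\beta_je^{i\xi\cdot x^j}|^2\le n\|\beta\|^2$ against $\mu_{i\tau}^{\otimes d}$. Apply (4) on $\Omega\times[-\tau_*,\tau_*]$, and bound the rest by its measure. With Claim 7, the matrix $K'$ of $k'$ satisfies
$$|\beta^\top(K'-K)\beta|\le\tfrac{\epsilon}{10}\beta^\top K\beta+13e^{-L}n\|\beta\|^2=\tfrac{\epsilon}{10}\beta^\top(K+\lambda I)\beta.$$

The matrix $\widetilde K^j$ of one merged table is positive semidefinite, with trace at most $ne^{4H+L}$. Apply Lemma 14 to
$$(K'+\lambda I)^{-1/2}(\widetilde K^j+\lambda I)(K'+\lambda I)^{-1/2}.$$
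It shows that $O(\epsilon^{-2}Ne^{4H+L}\log n)$ tables approximate $K'+\lambda I$ within a factor $1\pm\epsilon/2$, with probability at least $1-1/n$. Since $H=O(\epsilon^{-1/2}d^{1/4}L^{3/4})$, the theorem follows. ∎

### 4.2 Lower bound for all nonnegative estimators

We now show that the exponent in Theorem 10 is optimal, for fixed $\epsilon$, up to a factor $\operatorname{polylog}(d/\log N)$.

**Theorem 11 (Lower bound).** *For every smooth product kernel there is a constant $C$ with the following property. Suppose $1\le\lambda\le n/2$ and $C\log N\le d\le N^{1/4}$, and put $\alpha=d/\log N$. Let $\Phi$ be a $(1/2,1/n,\lambda)$-OSE such that each $\Phi(x)$ is nonnegative and has at most $m$ nonzero coordinates in expectation. Then*
$$m\ge N^{\alpha^{1/4}/\log^C\alpha}.$$

For larger $d$, restrict the data to a coordinate subspace. In particular, $m=N^{\omega(1)}$ whenever $N\to\infty$ and $d/\log N\to\infty$.

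The proof studies a single bucket on a lattice. Given $\rho\ge2$, let $\omega=\rho/(2d)$, let $e$ range over the $2d$ signed coordinate vectors, and define, for $u:\mathbb Z^d\to\mathbb R$,
$$(\mathcal Lu)_x=\omega\sum_e(u_{x+e}-u_x),\qquad T=\mathcal L+I,\qquad\mathcal S(u)=\omega\sum_{x,e}(u_x-2u_{x+e}+u_{x+2e})^2.$$
The operator $T$ is symmetric, has nonnegative off-diagonal entries, and satisfies $T\preceq I$. Its norm on $\ell_1$ and on $\ell_2$ is at most $3\rho$.

The first lemma extracts a nonnegative approximate eigenfunction from the embedding.

**Lemma 12.** *Let $k$, $\lambda$ and $\Phi$ be as in Theorem 11. Let $r\ge1$ be an integer such that $\rho=\sqrt{d/r}$ is sufficiently large and $(3\rho^2)^{2r}\le N$. There is a finitely supported $u\ge0$ with $\|u\|_1\|u\|_\infty\le50\sqrt m$ and*
$$\|u\|=1,\qquad\|T^ru\|\le(A/\rho)^r,\qquad\mathcal S(u)\le A/\rho,\tag{5}$$
*where $A\ge1$ depends only on $\kappa$.*

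The second shows that the values of such a function must span a very wide range.

**Lemma 13.** *For every $A\ge1$ there are $C,\rho_0$ such that, if $\rho=\sqrt{d/r}\ge\rho_0$, every finitely supported $u\ge0$ satisfying (5) has*
$$\log(\|u\|_1\|u\|_\infty)\ge r\sqrt\rho/\log^C\rho.$$

**Proof sketch.** First we turn the spectral condition in (5) into a pointwise inequality $TW\le\theta W+E$. Here $W\ge0$ is close to $u$, $\theta=O(1/\rho)$, and $E$ is exponentially small in $\ell=r/\operatorname{polylog}\rho$. This is done by halving $\theta$ repeatedly.

Next we run the random walk generated by $\mathcal L$, starting from the distribution $u^2$. Smoothness implies that a truncated relative entropy of the walk with respect to $W^2$ grows at rate only $O(\sqrt\theta)$. The walk therefore stays within reach of $W$ for time about $\ell/\sqrt\theta$. During this time its density spreads out at a constant exponential rate, which forces $W$ to have a wide range of values. Full proofs of both lemmas are in Appendix C.

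**Proof of Theorem 11.** Take $r=\lfloor\log N/(4\log\alpha)\rfloor$. Since $\alpha\le N^{1/4}$, we have $r\ge1$ and $r\ge\log N/(8\log\alpha)$. Thus $\alpha\le\rho^2=d/r\le8\alpha\log\alpha$. For large $\alpha$ this gives $(3\rho^2)^{2r}\le\alpha^{4r}\le N$. Lemmas 12 and 13 yield
$$\log(50\sqrt m)\ge d^{1/4}r^{3/4}/\log^C\rho.$$
Substituting the bounds on $r$ and $\rho$, and increasing $C$, proves the theorem. ∎

## A Basic lemmas and claims

**Lemma 14 (Matrix Chernoff; Tropp, 2012).** *Let $A_1,\dots,A_m$ be independent $n\times n$ matrices with $0\preceq A_j\preceq BI$ and $\mathbb EA_j=I$. For $0<\epsilon<1$, their average is within $\epsilon$ of $I$ in operator norm, except with probability $2n\exp(-m\epsilon^2/(3B))$.*

**Claim 15.** *For a real polynomial $P$ of degree less than $D$, put*
$$w=\int_0^\infty e^{-s}P(s)\,ds+2\int_0^{11D}P(s)_-\,ds.$$
*Then $|P(s)|\le e^{5D+s/2}\,w$ for all $s\ge0$. In particular, $w\ge0$.*

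*Proof.* Let $J=\int_0^D|P|$, and expand $P$ in the Legendre polynomials $\mathrm{Le}_j(2s/D-1)$, $j<D$. Each coefficient has absolute value at most $(2j+1)J/D\le2J$. Since $|\mathrm{Le}_j(y)|\le(2\max(1,|y|))^j$,
$$|P(s)|\le2DJ(2+4s/D)^D\le16^De^{s/2}J.$$
Therefore $\int_{11D}^\infty e^{-s}|P|\le\frac12e^{-D}J$. Using $P+2P_-=|P|$, we obtain $w\ge e^{-D}J-\frac12e^{-D}J$. Combining this with the display proves the claim. ∎

## B Omitted proofs from Section 3

**Proof of Claim 7.** An active table has $a_j(x)\le e^{t+H}$. Also $\psi\le1$, $Z\le e^{2H}$ and $MP(t)\ge e^{-L}$. These give the bound on the weights.

Condition on $t$ and on table $j$. The probability that some other table is active at $x$ or $y$ is at most $2(M-1)P(t)\le2e^{-L}$. The normalization of $a'$ cancels both the sum over $j$ and the density of $t$. Hence $k'(x,y)$ lies between $1-2e^{-L}$ and $1$ times
$$\mathbb E\Big[\mathbf 1[h(x)=h(y)]\,a(x)a(y)\int\psi(\log a(x)-t)\,\psi(\log a(y)-t)\,dt\Big],$$
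a quantity that is at most $1$.

The untruncated Gaussian window has norm one and is within $\sqrt2e^{-L}$ of $\psi$ in $L^2$. Substituting it changes the inner integral by at most $3e^{-L}$, and turns that integral into
$$\exp\big(-\tfrac12\sigma^2\log^2(a(x)/a(y))\big)=\mathbb E_\tau\,(a(x)/a(y))^{i\tau}.$$
Finally, averaging over the uniform shifts gives
$$\mathbb E\big[\mathbf 1[h(x)=h(y)]\,a(x)^{1+i\tau}a(y)^{1-i\tau}\big]=\prod_l\mathbb E_w(f^{1+i\tau}*f^{1-i\tau})\Big(\frac{x_l-y_l}{w}\Big)=k_\tau(x-y).\quad∎$$

**Proof of Lemma 9.** Put $I(\xi)=\mathbb E[w(1+w|\xi|)^{-2q-2}]$. We show that $\mu_0\ge cI$ and $|\mu_z|\le CI$.

For even $F$ and $\xi\ne0$,
$$\mathbb E[wF(w\xi)]=\frac{|\xi|^{-s-2}}{\Gamma(s+1)}\int_0^\infty\zeta^{s+1}e^{-\zeta/|\xi|}F(\zeta)\,d\zeta.\tag{6}$$
We have $\widehat f(\zeta)=c\prod_{i=0}^q(\sin(b_i\zeta)/\zeta)$ with $b_i>0$. The integral of $\prod_i\sin^2(b_i\zeta+\varphi_i)$ over $[0,1]$ is a positive continuous function of the phases $\varphi_i$, so it is bounded below. Thus $\int_j^{j+1}|\widehat f|^2\ge cj^{-2q-2}$ for $j\ge1$.

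When $|\xi|\ge1$, the weight in (6) varies by a bounded factor on each such interval. The interval $[0,1]$ contributes $\Theta(1)$ to the integrals for both $\mu_0$ and $I$. Using continuity and positivity for $|\xi|\le1$, we conclude that
$$\mu_0(\xi)\ge cI(\xi)\ge c'(1+|\xi|)^{-s-2}.$$

The function $f$ is a $C^{q-1}$ piecewise polynomial, positive in the interior of its support. Near each endpoint it equals $cy^q$, where $y$ is the distance to that endpoint. Choose an even smooth cutoff $\chi$ that equals $1$ near the endpoints and $0$ near all other knots. Write $f^{1+z}=F_z+G_z$ with $F_z=\chi f^{1+z}$. Uniformly for $|z|\le1/2$,
$$|\widehat{F_z}(\zeta)|\le C(1+|\zeta|)^{-1-q(1+\operatorname{Re}z)},\qquad|\widehat{G_z}(\zeta)|\le C(1+|\zeta|)^{-1-q}.$$
For the first bound, split smoothly at $y\approx1/|\zeta|$, bound the near part by its $L^1$ norm, and integrate the far part by parts $2q+2$ times. The second holds because $G_z^{(q)}$ has bounded variation. So the products $\widehat{F_z}\widehat{F_{-z}}$ and $\widehat{G_z}\widehat{G_{-z}}$ contribute $O(I)$ to $\mu_z$.

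It remains to treat the cross terms $F_{\pm z}*G_{\mp z}$. The function $F_{\pm z}$ is singular only at the endpoints, and $G_{\mp z}$ vanishes near them. Each cross term is therefore $C^\infty$ near the origin, uniformly in $z$. Split it into a smooth compactly supported part and a bounded, compactly supported part that vanishes near the origin. The first contributes $O((1+|\xi|)^{-s-2})$ by (6). So does the second, because
$$|\mathbb E[we^{-iw\xi y}]|=(s+1)|1+i\xi y|^{-s-2}.$$
This proves regularity.

Finally, $\mu_0$ is the law of $\zeta/w$, where $\zeta$ is independent of $w$ and has density $|\widehat f|^2/(2\pi)$. Its fourth moment is finite when $q\ge2$ and $s>3$. ∎

## C Omitted lemmas and proofs from Section 4.2

### C.1 From an embedding to a single bucket

**Proof of Lemma 12.** Let $\Psi(x)=\Phi(x)\mathbf 1[\|\Phi(x)\|^2\le2]$. By (3) and Cauchy–Schwarz,
$$\Pr[\Psi(x)\ne\Phi(x)]\le1/n,\qquad\mathbb E\|\Psi(x)\|^2\ge1/8,\qquad\mathbb E\|\Psi(x)\|_1\le\sqrt{2m}.$$
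We first show that every finitely supported signed measure $\nu$ satisfies
$$\mathbb E\Big\|\sum_x\nu(x)\Psi(x)\Big\|^2\le3\sum_{x,y}\nu(x)\nu(y)k(x-y)+\frac{9\|\nu\|_1^2}{N}.\tag{7}$$

Normalize so that $\|\nu\|_1=1$. Sample $x^1,\dots,x^n$ independently from $|\nu|$, independently of $\Phi$, and put $\beta_i=\operatorname{sign}(\nu(x^i))/n$. Then $\mathbb E\beta^\top K\beta$ exceeds the double sum in (7) by at most $1/n$. Obtain $\beta'$ from $\beta$ by zeroing the entries with $\Psi(x^i)\ne\Phi(x^i)$. Then $\mathbb E\|\beta-\beta'\|_1^2\le\mathbb E\|\beta-\beta'\|_1\le1/n$.

When (1) holds, it holds for all vectors at once, so
$$\Big\|\sum_i\beta_i\Psi(x^i)\Big\|^2=\beta'^\top\widetilde K\beta'\le3\beta^\top K\beta+3\|\beta-\beta'\|_1^2+\frac{\lambda}{2n}.$$
When (1) fails, the left side is at most $2$. Taking expectations, applying Jensen's inequality over the sample, and using $N\le n$ proves (7).

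Let $b>0$ be the least number with $1-\kappa(b)=1/\rho$. For large $\rho$ it exists and satisfies $b^2=\Theta(1/\rho)$. For independent $\xi_l\sim\mu$, the variables $Y_l=\rho(1-\cos b\xi_l)$ satisfy
$$0\le Y_l\le2\rho,\qquad\mathbb EY_l=1,\qquad\mathbb EY_l^2\le\rho^2b^4\,\mathbb E\xi^4/4\le C.$$

Identify $x\in\mathbb Z^d$ with the point $bx\in\mathbb R^d$. If $\nu$ is a row of $T^r$, then the double sum in (7) equals $\mathbb E(1-\frac1d\sum_lY_l)^{2r}$. By the moment form of Bernstein's inequality, this is at most
$$\big(C\sqrt{r/d}+C\rho r/d\big)^{2r}=(2C/\rho)^{2r}.$$
Also $\|\nu\|_1^2/N\le(3\rho)^{2r}/N\le\rho^{-2r}$. If instead $\nu$ is a second difference along a coordinate, then the double sum is $4\mathbb EY_1^2/\rho^2$, and $\|\nu\|_1^2/N\le16/\rho^2$.

Let $B\subset\mathbb Z^d$ be a large cube, and let $g_j(x)=\Psi_j(bx)\mathbf 1[x\in B]$ be the $j$th feature restricted to it. Then $\mathbb E\sum_j\|g_j\|^2\ge|B|/8$. Both operators above have finite range and $\Psi$ is bounded, so the boundary of $B$ contributes $o(|B|)$ when we sum (7) over the cube. For large $B$, the three functionals
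$$X_1(g)=\frac{\|g\|_1}{\sqrt{2m}},\qquad X_2(g)=\frac{\|T^rg\|^2}{(C/\rho)^{2r}},\qquad X_3(g)=\frac{\mathcal S(g)}{C/\rho}$$
therefore each satisfy $\mathbb E\sum_jX_i(g_j)\le|B|$. Hence some realization $g$ of some $g_j$ has $X_1(g)+X_2(g)+X_3(g)<25\|g\|^2$. Since $\|g\|_\infty\le\sqrt2$, the function $u=g/\|g\|$ has the required properties. ∎

### C.2 From a spectral bound to a pointwise inequality

Fix a finitely supported $u\ge0$ satisfying (5), and put $\eta=A/\rho$. The spectral theorem and Hölder's inequality give $\|T^ju\|\le\eta^j$ for $j\le r$. Define
$$v_t=\sum_{j<r}\frac{t^j}{j!}T^ju,\qquad\text{so that}\qquad\frac{d}{dt}v_t=Tv_t-\frac{t^{r-1}}{(r-1)!}T^ru.\tag{8}$$
Let $\mathsf{Pos}(\theta,\gamma)$ be the statement that $\|(v_t)_-\|\le\gamma e^{4\theta t}$ for all $t\ge0$.

Since $\|e^{tT}\|\le e^t$, variation of constants in (8) gives $\|v_t-e^{tT}u\|\le\eta^re^t$. As $e^{tT}u\ge0$, the statement $\mathsf{Pos}(1/4,\eta^r)$ holds. The next lemma halves $\theta$ at a small cost in $\gamma$.

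**Lemma 16.** *Let $4\eta\le\theta\le1/2$, let $1\le D\le r$ be an integer, and let $\gamma\ge(2\eta/\theta)^D$. Suppose that $\mathsf{Pos}(\theta,\gamma)$ holds. Put $\gamma'=\rho^4e^{CD}\gamma$, for a suitable absolute constant $C$. Then:*

*(a) There are finitely supported $W,E\ge0$ with*
$$TW\le\theta W+E,\quad\|E\|\le\gamma',\quad\|W-u\|\le2\eta/\theta+\gamma',\quad\|W\|_1\le\rho^{CD}\|u\|_1.$$

*(b) $\mathsf{Pos}(\theta/2,\gamma')$ holds.*

*Proof.* (a) Let $P(s)=\sum_{j<D}\frac{s^j}{j!}(T/\theta)^ju$. For $s\ge0$,
$$\|v_{s/\theta}-P(s)\|\le\sum_{j\ge D}\frac{(s/2)^j}{j!}(2\eta/\theta)^j\le\gamma e^{s/2}.\tag{9}$$
Hence $\|P(s)_-\|\le2\gamma e^{4s}$. Define
$$Y=2\int_0^{11D}P(s)_-\,ds,\qquad W=\sum_{j<D}(T/\theta)^ju+Y.$$
Then $\|Y\|\le e^{44D}\gamma$. The sum in $W$ equals $\int_0^\infty e^{-s}P(s)\,ds$, so Claim 15, applied at each lattice point, gives
$$|P(s)|\le e^{5D+s/2}\,W.\tag{10}$$
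In particular $W\ge0$. By telescoping, and because $u\ge0$,
$$(T-\theta)W=-\theta u+\theta(T/\theta)^Du+(T-\theta)Y\le E:=\big|\theta(T/\theta)^Du+(T-\theta)Y\big|.$$
Here $\|E\|\le5\rho e^{44D}\gamma$. Summing a geometric series bounds $\|W-u\|$. Since $T/\theta$ has norm at most $\rho^2$ on $\ell_1$, we have $\|P(s)\|_1\le e^s\rho^{2D}\|u\|_1$, and the bound on $\|W\|_1$ follows.

(b) Let $G$ be the finite set $\{x:E_x<\theta W_x\}$, and let $T_G$ be the principal submatrix of $T$ on $G$. On $G$ we have $W>0$ and $T_GW\le TW\le2\theta W$. By Perron–Frobenius, the largest eigenvalue of $T_G$ is at most $2\theta$. So $e^{tT_G}$ is entrywise nonnegative and has norm at most $e^{2\theta t}$.

Outside $G$ we have $W\le E/\theta$. By (9) and (10),
$$\|\mathbf 1_{G^c}v_t\|\le\gamma_1e^{\theta t/2},\qquad\gamma_1:=\gamma+e^{5D}\|E\|/\theta\le3\rho^2e^{49D}\gamma.$$
Restrict (8) to $G$ and treat the values outside $G$ as a forcing term. The initial value is nonnegative, so variation of constants gives
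$$\|(\mathbf 1_Gv_t)_-\|\le e^{2\theta t}\int_0^\infty e^{-2\theta s}\Big(3\rho\gamma_1e^{\theta s/2}+\frac{\eta^rs^{r-1}}{(r-1)!}\Big)ds\le e^{2\theta t}\Big(\frac{2\rho\gamma_1}{\theta}+\gamma\Big).$$
Adding the bounds on $G$ and $G^c$, and using $1/\theta\le\rho$, proves (b). ∎

### C.3 From the pointwise inequality to a wide range of weights

**Lemma 17.** *There are absolute constants $c_0,\rho_0>0$ with the following property. Suppose*
$$\rho\ge\rho_0,\qquad\rho^{-1}\le\theta\le\rho^{-1/2},\qquad\ell\ge1/c_0,\qquad d\le\ell\rho^3.$$
*Let $u,W,E\ge0$ be finitely supported, with $\|u\|=1$, $\|Tu\|\le\theta$, $\mathcal S(u)\le\theta$, and*
$$\|W-u\|\le c_0,\qquad TW\le\theta W+E,\qquad\|E\|\le\theta e^{-3\ell}.$$
*Then $\log(\|u\|_\infty\|W\|_1)\ge c_0\ell/(10\sqrt\theta)$.*

*Proof.* Put $\Lambda=e^\ell$ and $R=c_0\ell/\sqrt\theta$. We choose $c_0$ small and then $\rho_0$ large, so that in particular $R\ge\ell$. For $t>0$, let
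$$\pi=e^{t\mathcal L}(u^2),\qquad\phi=\sqrt\pi,\qquad Q=\min(\phi/W,\Lambda),$$
with $Q=\Lambda$ where $W=0$. The function $\pi$ is a strictly positive probability distribution. Sums over $\{x,y\}$ run over the unordered edges of $\mathbb Z^d$, and we write
$$\mathcal E(g)=-\langle g,\mathcal Lg\rangle=\omega\sum_{\{x,y\}}(g_x-g_y)^2,\qquad\delta_{xy}=|\log Q_x-\log Q_y|.$$

*Step 1: the ratio $Q$ varies slowly.* The operator $e^{t\mathcal L}$ is convolution with a probability measure. By Cauchy–Schwarz, $\phi_x\phi_{x+e}\ge[e^{t\mathcal L}(u\,u_{\cdot+e})]_x$, and so $\phi\,T\phi\ge e^{t\mathcal L}(u\,Tu)$. Consequently
$$\sum_x(\phi\,T\phi)_-\le\|Tu\|\le\theta,\qquad\mathcal E(\phi)\le1+\theta.\tag{11}$$
Using $QW\le\phi$, the inequality for $TW$, and (11), we get
$$\omega\sum_{\{x,y\}}(Q_x-Q_y)(\phi_xW_y-W_x\phi_y)=\sum_xQ_x(\phi\,TW-W\,T\phi)_x\le\theta+\Lambda\|E\|+\theta.$$
If $Q_x>Q_y$, then $W_y=\phi_y/Q_y$ and $W_x\le\phi_x/Q_x$. The corresponding summand on the left is thus at least $\phi_x\phi_y(Q_x-Q_y)(Q_y^{-1}-Q_x^{-1})$. It follows that
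$$\omega\sum_{\{x,y\}}\phi_x\phi_y\,(2\cosh\delta_{xy}-2)\le3\theta.\tag{12}$$

*Step 2: steep edges are rare.* Call an ordered edge $(x,y)$ *steep* if $\pi_x>32\pi_y$. Such an edge has $\pi_x\le2(\pi_x-16\pi_y)$. Convolution with a probability measure does not increase the $\ell_1$ norm of the positive part, so
$$\omega\sum_{\rm steep}\pi_x\le2\omega\sum_{x,e}(u_x^2-16u_{x+e}^2)_+\le8\mathcal S(u)\le8\theta.\tag{13}$$
The middle inequality holds because $u_x>4u_{x+e}$ and $u_{x+2e}\ge0$ imply $u_x-2u_{x+e}+u_{x+2e}\ge u_x/2$. This is the step that fails for the Laplace kernel.

The number $J$ of jumps of the walk in direction $e$ is Poisson with mean $\omega t$, independently of the other jumps and of the starting point. The likelihood ratio of $J+1$ with respect to $J$ is $J/(\omega t)$. Data processing for the $\chi^2$ divergence gives $\sum_x\pi_x^2/\pi_{x+e}\le1+1/(\omega t)$. Hence
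$$\omega\sum_{x,e}\pi_x^2/\pi_{x+e}\le V_t:=\rho+2d/t.$$
Apply $\log y\le\log M+y/M$ with $M=V_t/\theta$, and use (13), to obtain
$$\omega\sum_{\rm steep}\pi_x\log(\pi_x/\pi_y)\le8\theta\log(V_t/\theta)+\theta.\tag{14}$$

*Step 3: the walk stays where $Q<\Lambda$.* Define the truncated relative entropy
$$\Theta(t)=\sum_x\int_0^{\pi_x}\log_+\min(\sqrt y/W_x,\Lambda)\,dy.$$
At time zero, the points with $u_x\le2W_x$ contribute at most $\log2$. The other points have $u^2$-mass at most $4\|u-W\|^2$. Thus $\Theta(0)\le1+4c_0^2\ell$.

The integrand is bounded and $t\mapsto\pi$ is continuously differentiable in $\ell_1$, so
$$\Theta'(t)=\sum_x(\mathcal L\pi)_x\log_+Q_x\le\omega\sum_{\{x,y\}}|\pi_x-\pi_y|\,\delta_{xy}.$$
An edge that is steep in neither direction has $|\pi_x-\pi_y|\le3|\phi_x-\phi_y|\sqrt{\phi_x\phi_y}$. By Cauchy–Schwarz, (11), (12) and $\delta^2\le2\cosh\delta-2$, these edges contribute $O(\sqrt\theta)$.

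For a steep edge, apply $s\le e^s$ with $s=\delta_{xy}-\log(\phi_x/\phi_y)$. This gives
$$\pi_x\delta_{xy}\le\tfrac12\pi_x\log(\pi_x/\pi_y)+\phi_x\phi_y(2\cosh\delta_{xy}-2)+2\pi_x.$$
By (12)–(14), steep edges contribute $O(\theta\log(V_t/\theta))$.

For $t\le R$ we have $V_t/\theta\le3\rho^4R/t$. Also $\theta\log\rho=O(\sqrt\theta)$. Integration shows that $\Theta(t)\le\Theta(0)+CR\sqrt\theta\le C'c_0\ell$ for all $t\le R$, with $C'$ absolute.

A point with $Q_x=\Lambda$ contributes at least $\frac34\pi_x(\ell-\log2)\ge\pi_x\ell/2$ to $\Theta$. For small $c_0$, therefore,
$$\pi\{x:Q_x=\Lambda\}\le1/100\qquad\text{for }0<t\le R.\tag{15}$$

*Step 4: the density has large energy.* Fix $0<t\le R$, and let $F=\phi\,\mathbf 1[Q<\Lambda]$. Then $0\le F\le\Lambda W$ and $\|\phi-F\|\le1/10$. From $\mathcal LW\le-\frac34W+E$, Grönwall's inequality gives
$$\|e^{s\mathcal L}W\|\le2e^{-3s/4}+2\|E\|.$$
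Let $\Pi$ be the spectral projection of $-\mathcal L$ onto $[0,1/4]$. Taking $s=4\ell$, we find
$$\|\Pi F\|\le e^{s/4}\|e^{s\mathcal L}F\|\le\Lambda^2\|e^{s\mathcal L}W\|\le4/\Lambda\le1/10.$$
So $\|\Pi\phi\|\le1/5$.

Put $a=1/(100\Lambda\|W\|_1)$ and $g=(\phi-a)_+$. By (15),
$$\|\phi-g\|^2=\sum_x\min(\phi_x,a)^2\le1/100+a\Lambda\|W\|_1=1/50.$$
Hence $\|(I-\Pi)g\|\ge1/2$, which implies $\mathcal E(g)\ge1/16$.

*Step 5: entropy decreases at a constant rate.* Define
$$S(t)=\sum_x\int_0^{\pi_x}\log_+(y/a^2)\,dy\ge0.$$
Then $S(0)\le2\log_+(\|u\|_\infty/a)$. Write $\bar\pi=\max(\pi,a^2)$, so that $\sqrt{\bar\pi}=g+a$. The inequality $(y-y')(\log y-\log y')\ge4(\sqrt y-\sqrt{y'})^2$ gives, for $0<t\le R$,
$$-S'(t)\ge\omega\sum_{\{x,y\}}(\bar\pi_x-\bar\pi_y)(\log\bar\pi_x-\log\bar\pi_y)\ge4\mathcal E(g)\ge1/4.$$
Thus $S(0)\ge R/4$, and so
$$R/8\le\log100+\ell+\log(\|u\|_\infty\|W\|_1).$$
Since $R\ge c_0\ell\rho^{1/4}$, the last term is at least $R/10$ for large $\rho$. ∎

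### C.4 Proof of Lemma 13

Let $\eta=A/\rho$ and $\theta_j=2^{j+1}\eta$. Let $j_0\le\log_2\rho$ be the largest $j$ with $\theta_j\le1/2$. Since $\theta_{j_0}>1/4$, the statement $\mathsf{Pos}(\theta_{j_0},2^{-r})$ holds.

Suppose that $\mathsf{Pos}(\theta_j,2^{-g_j})$ holds, with $j\ge1$ and $0<g_j\le r$. Apply Lemma 16 with $D=\lceil g_j/j\rceil$, which is allowed because $(2\eta/\theta_j)^D=2^{-jD}\le2^{-g_j}$. We obtain $\gamma'\le2^{-g_{j-1}}$, where, for an absolute constant $C_0\ge1$,
$$g_{j_0}=r,\qquad g_{j-1}=(1-C_0/j)\,g_j-C_0\log\rho.\tag{16}$$
Fix a constant integer $j_1\ge2C_0$ with $2^{-j_1}\le c_0/2$. For $j\ge j_1$ we have $1-C_0/j\ge e^{-2C_0/j}$. Hence the sequence (16) satisfies
$$g_j\ge r\,j_0^{-2C_0}-C_0j_0\log\rho\qquad\text{for }j_1-1\le j\le j_0.$$

**Case 1: $r\ge\log^{2C_0+3}\rho$.** For large $\rho$, all these $g_j$ are at least $\frac12rj_0^{-2C_0}\ge\log^2\rho$. We can therefore apply Lemma 16 successively for $j=j_0,\dots,j_1$.

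Take $W$ and $E$ from the last application, and put $\theta=\theta_{j_1}=\Theta(1/\rho)$ and $\ell=g_{j_1-1}/10$. For large $\rho$,
$$\|E\|\le2^{-10\ell}\le\theta e^{-3\ell},\qquad\|W-u\|\le c_0,\qquad d=r\rho^2\le\ell\rho^3.$$
The remaining hypotheses of Lemma 17 follow from (5). By (16), the last application has $D=O(\ell)$, so $\|W\|_1\le\rho^{C\ell}\|u\|_1$. Lemma 17 now gives
$$\log(\|u\|_1\|u\|_\infty)\ge c\ell\sqrt\rho-C\ell\log\rho\ge c'\,r\sqrt\rho/\log^{2C_0}\rho.$$

**Case 2: $r<\log^{2C_0+3}\rho$.** Apply Lemma 17 directly, with $W=u$, $E=|Tu|$, $\ell=1/c_0$ and $\theta=e^{3\ell}\eta$. Its hypotheses hold for large $\rho$, and it gives
$$\log(\|u\|_1\|u\|_\infty)\ge c\sqrt\rho\ge c\,r\sqrt\rho/\log^{2C_0+3}\rho.$$

In both cases, increasing the power of $\log\rho$ absorbs the constant. ∎
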